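\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\title{Near-Linear Algorithms and Conditional Lower Bounds\\ for Multi-Facility Minimax Location Problems\\ with Chebyshev Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The minimax problem of locating $k$ facilities for $m$ clients in $n$-dimensional space with Chebyshev distance is examined for fixed $k\geq4$ and $n\geq2$. The formulation covers the rectilinear $k$-center problem, its versions with addends and max-plus constraints $A\bm{x}\leq\bm{x}$, and the piercing of axis-parallel boxes. We solve the problem exactly in $O(m\log^{2}m)$ time whenever $n(k-2)\leq11$. This includes six and seven facilities on the plane, for which the known bounds were near-quadratic and near-cubic. When $n(k-2)\geq12$ and $(k,n)\ne(5,4)$, we rule out time $O(m^{4/3-\delta})$ under the Hyperclique and Sparse Triangle hypotheses. For $n\geq3$ the lower bound holds for the plain $k$-center problem. On the plane it uses addends if $k\geq9$, and arbitrary rectangles if $k=8$. The case $(k,n)=(5,4)$ is left open.
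\end{abstract}

\section{Introduction}

Minimax location problems ask for facilities that make the worst service distance as small as possible. A classical example is the Messenger Boy Problem \cite{Elzinga72}, in which each client also carries an addend. With Chebyshev distance and one facility, the problem is well understood. Krivulin \cite{Krivulin12} used idempotent algebra to condense all clients into two vectors and to obtain a closed-form solution in any dimension, with or without max-plus linear constraints. Further constraints are treated in \cite{Krivulin13,Krivulin18}, and multi-facility problems are named as a direction for research in \cite{Krivulin15}.

When there are $k$ facilities and each client uses the nearest one, the closed form still locates every facility once the clients have been allocated. The difficulty lies in the allocation. It is natural to ask for which numbers $k$ and dimensions $n$ the problem remains about as easy as for one facility, that is, solvable in time nearly linear in the number $m$ of clients.

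In computational geometry the problem is called rectilinear $k$-center, and its decision form is the piercing of boxes by $k$ points. Sharir and Welzl \cite{Sharir96} gave near-linear algorithms on the plane for $k\leq5$. Nussbaum \cite{Nussbaum97} and Segal \cite{Segal97} reduced the planar piercing time to $O(m^{k-4}\log m)$ for $k\geq5$. Three facilities in higher dimensions are studied by Assa and Katz \cite{Assa99} and by Cabello et al.\ \cite{Cabello11}, who solve the $3$-center problem in $O(m\log m)$ time in every fixed dimension. These results are summarized in \cite{Chan23}. We know of no earlier near-linear algorithm for $k\geq6$ on the plane, or for $k\geq4$ in dimension three or more.

Parameterized hardness is known when $k$ grows \cite{Marx05}, and when $k=4$ and $n$ grows \cite{Cabello11}. It does not show where near-linear solvability ends. Conditional lower bounds for small $k$ and $n$ have been obtained for other versions of the problem, namely the discrete one \cite{Chan23} and the Euclidean one \cite{Blank26}.

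In this paper, we show that for $k\geq4$ and $n\geq2$ the answer is governed by the number $n(k-2)$. If it is at most $11$, the problem is solved in $O(m\log^{2}m)$ time, with addends and with the inequality constraints of \cite{Krivulin12}. If it is at least $12$ and $(k,n)\ne(5,4)$, then two standard hypotheses exclude time $O(m^{4/3-\delta})$ for every $\delta>0$. For the general problem \eqref{P-general} below, this settles all pairs $(k,n)$ but one.
\begin{center}
\begin{tabular}{l|ccccc}
& $k\leq3$ & $k=4$ & $k=5$ & $k=6,7$ & $k\geq8$\\
\hline
time $O(m\log^{2}m)$ & all $n$ & $n\leq5$ & $n\leq3$ & $n\leq2$ & $n=1$\\
conditional lower bound & -- & $n\geq6$ & $n\geq5$ & $n\geq3$ & $n\geq2$
\end{tabular}
\end{center}
For $n\geq3$ the lower bounds need neither addends nor constraints. On the plane they use addends if $k\geq9$, and arbitrary rectangles if $k=8$.

Several ingredients come from earlier work. Placing facilities on the sides of a bounding box and moving them greedily goes back to \cite{Sharir96}. Fixing the order of the facilities and reducing to $2$-satisfiability is the method of \cite{Cabello11} for three cubes. Recursion with repeated compression is used for other problems in \cite{Eppstein94,Chan13}. The main new step is to show that, in the tractable cases, all conditions beyond $2$-satisfiability can be made to depend on one common variable.

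Section~2 fixes the notation, and Section~3 solves systems of clauses with such a variable. Section~4 applies this to piercing, and Section~5 to location problems. The lower bounds are proved in Section~6.

\section{Definitions and Notations}

The numbers $k$ and $n$ are fixed, and the constants in all running times depend on them. We make no attempt to keep these constants small. Arithmetic operations and comparisons have unit cost.

\subsection{The Location Problem}

In this subsection and in Section~5, matrix and vector expressions are written in the semifield $\mathbb{R}_{\max,+}$, where the sum $\oplus$ is the maximum and the product is ordinary addition. For $\bm{x}\in\mathbb{R}^{n}$, the row vector $\bm{x}^{-}$ has entries $-x_{l}$. The Chebyshev distance is $\rho(\bm{r},\bm{x})=\bm{x}^{-}\bm{r}\oplus\bm{r}^{-}\bm{x}$. For an $n\times n$ matrix $A$ we put
$$
\mathop\mathrm{Tr}(A)=\mathop\mathrm{tr}A\oplus\cdots\oplus\mathop\mathrm{tr}A^{n},
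\qquad
A^{\ast}=I\oplus A\oplus\cdots\oplus A^{n-1}.
$$
The condition $\mathop\mathrm{Tr}(A)\leq0$ says that $A$ has no cycle of positive weight. It implies $AA^{\ast}\leq A^{\ast}$.

Given $\bm{p}_{i},\bm{q}_{i}\in\mathbb{R}^{n}$ for $i=1,\ldots,m$, we consider the problem
\begin{equation}\label{P-general}
\min_{\bm{x}_{1},\ldots,\bm{x}_{k}\in S}\ \max_{1\leq i\leq m}\ \min_{1\leq j\leq k}\ (\bm{x}_{j}^{-}\bm{p}_{i}\oplus\bm{q}_{i}^{-}\bm{x}_{j}),
\end{equation}
where $S=\mathbb{R}^{n}$ or $S=\{\bm{x}\in\mathbb{R}^{n}\mid A\bm{x}\leq\bm{x}\}$. If $\bm{p}_{i}=w_{i}\bm{r}_{i}$ and $\bm{q}_{i}^{-}=w_{i}\bm{r}_{i}^{-}$, the cost of serving client $i$ from $\bm{x}$ is $\rho(\bm{r}_{i},\bm{x})+w_{i}$. This is the \emph{problem with addends}. If all $w_{i}=0$ and $S=\mathbb{R}^{n}$, it is the \emph{plain $k$-center problem}.

\subsection{Boxes and Clauses}

The \emph{piercing problem} for boxes $Q_{i}=\prod_{l=1}^{n}[a_{il},b_{il}]$, $i=1,\ldots,m$, is to find $k$ points, called facilities, such that every box contains one of them, or to report that no such points exist. For $S=\mathbb{R}^{n}$, the minimum in \eqref{P-general} is at most $\Delta$ if and only if the boxes with
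\begin{equation}\label{E-boxes}
a_{il}=p_{il}-\Delta,
\qquad
b_{il}=q_{il}+\Delta
\end{equation}
can be pierced. The plain problem corresponds to congruent cubes, the problem with addends to cubes of any sizes, and the general problem to arbitrary boxes.

A \emph{literal} is an inequality $z\geq a$ or $z\leq a$ with an integer variable $z$ and an integer threshold $a$. The negation $\bar{\lambda}$ of a literal $\lambda$ is again a literal. A \emph{clause} is a disjunction of literals. A \emph{$2$-system} is a set of clauses with at most two literals each.

A function is called monotone if it is nondecreasing or nonincreasing. Suppose that the variables range over $\{1,\ldots,M\}$ and that $f$ is a monotone map of this set to itself. Then $f(t)\geq a$ and $f(t)\leq a$ are equivalent to literals in $t$. Hence each of the relations $z\leq t$ and $z=f(t)$ is expressed by a $2$-system of size $O(M)$.

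\section{Preliminary Results}

In this section the number $d$ of variables is fixed.

\subsection{Compression of Two-Literal Systems}

The literals with the same variable and the same inequality sign form a \emph{chain}, ordered by strength. There are $2d$ chains. The \emph{implication graph} of a $2$-system has as nodes its literals and their negations. A clause $\lambda\vee\mu$ gives the arcs $\bar{\lambda}\to\mu$ and $\bar{\mu}\to\lambda$, with $\mu=\lambda$ for a one-literal clause. Every node also has an arc to the next weaker node of its chain.

The truth assignments that respect the chains are exactly those produced by integer values of the variables. By the criterion of \cite{Aspvall79}, the system is therefore unsatisfiable if and only if some literal and its negation lie in one strong component. This is tested, and a solution is found, in linear time when the thresholds are sorted.

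\begin{lemma}\label{L-compress}
Suppose that $\Phi$ is a satisfiable $2$-system and $\Lambda$ is a set of literals closed under negation. Then there is a $2$-system $\Phi'$ over $\Lambda$, with at most $2d|\Lambda|$ clauses, such that for every $2$-system $\Psi$ over $\Lambda$ the system $\Phi\cup\Psi$ is satisfiable if and only if $\Phi'\cup\Psi$ is. Given sorted thresholds, $\Phi'$ is found in $O(|\Phi|+|\Lambda|)$ time.
\end{lemma}
\begin{proof}
Include $\Lambda$ among the nodes of the graph of $\Phi$. For each $\lambda\in\Lambda$ and each chain, take the strongest $\mu\in\Lambda$ in that chain that is reachable from $\lambda$, if there is one, and put $\bar{\lambda}\vee\mu$ into $\Phi'$. For one chain, all these $\mu$ are found in linear time by backward searches from its members in $\Lambda$, strongest first, skipping nodes already visited. The graphs of $\Phi$ and $\Phi'$ induce the same reachability relation on $\Lambda$.

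Since $\Phi$ is satisfiable, a strong component for $\Phi\cup\Psi$ that contains a literal and its negation must contain an arc of $\Psi$, and so a node $\lambda\in\Lambda$. Such a component is closed under negation, and thus contains $\bar{\lambda}$. Hence $\Phi\cup\Psi$ is unsatisfiable exactly when some $\lambda,\bar{\lambda}\in\Lambda$ are mutually reachable. The same criterion holds for $\Phi'\cup\Psi$.
\end{proof}

\subsection{Systems with a Common Variable}

\begin{lemma}\label{L-sweep}
Consider $O(m)$ clauses in variables ranging over $\{1,\ldots,M\}$, where $M=O(m)$. Suppose that each clause has at most three literals, and that each clause with three literals has a literal in a given variable $t$. Then a solution is found, or shown not to exist, in $O(m\log m)$ time.
\end{lemma}
\begin{proof}
Mark one literal in $t$ in every three-literal clause. The remaining two-literal clause is said to be \emph{in force} at time $\tau\in\{1,\ldots,M\}$ if the marked literal fails for $t=\tau$. The other clauses and the range bounds are always in force. For every $a$, add the clause $t\leq a$, in force for $\tau\leq a$, and the clause $t\geq a$, in force for $\tau\geq a$. We need a time at which the clauses in force are satisfiable.

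Bisect the time range recursively. For a segment $J$, let $\Phi_{J}$ consist of the clauses in force throughout $J$, and $\Psi_{J}$ of those in force on a nonempty proper part of $J$. We discard $J$ if $\Phi_{J}$ is unsatisfiable. Otherwise we keep a system $\Phi'_{J}$ of size $O(|\Psi_{J}|)$ that can replace $\Phi_{J}$ in conjunction with any subset of $\Psi_{J}$. At the root it is given by Lemma~\ref{L-compress}.

If $J'$ is a half of $J$, then both $\Phi_{J'}\setminus\Phi_{J}$ and $\Psi_{J'}$ are subsets of $\Psi_{J}$. It therefore suffices to test $\Phi'_{J}\cup(\Phi_{J'}\setminus\Phi_{J})$ and to compress it to the literals of $\Psi_{J'}$ and their negations. The sorted thresholds are inherited from $J$, so this takes $O(|\Psi_{J}|+1)$ time.

Every clause is in force on an initial or a final segment of times. It thus belongs to $\Psi_{J}$ for at most one $J$ on each level, and each of the $O(\log m)$ levels costs $O(m)$. A one-point segment survives exactly when its time is feasible. We finish by solving the $2$-system in force at such a time.
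\end{proof}

\section{Piercing Problems}

Let $k\geq2$, and let all boxes be nonempty. After sorting, we replace the endpoints in each coordinate by integers in $\{1,\ldots,M\}$, $M=2m$, preserving order and equalities. It is enough to consider facilities with integer coordinates.

\subsection{Placements and Gaps}

Put
$$
g_{l}=\min_{i}b_{il},
\qquad
h_{l}=\max(g_{l},\max_{i}a_{il}).
$$
A facility moved coordinatewise to the nearest point of the \emph{bounding box} $\prod_{l}[g_{l},h_{l}]$ stays in every box that contained it. If a piercing set lies in the bounding box, its least $l$th coordinate is $g_{l}$ and its greatest is $h_{l}$.

A \emph{ranking} gives the facilities distinct ranks $1,\ldots,k$ in each coordinate. We write $z_{lr}$ for the $l$th coordinate of the facility that has rank $r$ in this coordinate. A \emph{placement} is a piercing set together with a ranking such that
\begin{equation}\label{E-order}
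g_{l}=z_{l1}\leq z_{l2}\leq\cdots\leq z_{lk}=h_{l},
\qquad l=1,\ldots,n.
\end{equation}
Thus $z_{l1}$ and $z_{lk}$ are \emph{constants}, and the other $n(k-2)$ coordinates are \emph{variables}. The facilities of ranks $1$ and $k$ \emph{own} the lower and the upper \emph{side} of coordinate $l$. A ranking or placement is \emph{proper} if no facility owns $n$ sides. A facility that owns $n$ sides lies at a vertex of the bounding box.

Represent each facility by its vector of ranks. A \emph{gap} is an inclusion-maximal open box $\prod_{l}(\alpha_{l},\beta_{l})$, with integers $0\leq\alpha_{l}<\beta_{l}\leq k+1$, that contains no rank vector. It has a lower \emph{face} in coordinate $l$ if $\alpha_{l}\geq1$, and an upper face if $\beta_{l}\leq k$. By maximality, the facility of that rank lies in the relative interior of the face. We say that it \emph{supports} the face. Distinct faces have distinct supporters. The supporter of a lower (upper) face has smaller (larger) rank in that coordinate than all other supporters.

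For each box $Q_{i}$, a gap defines the clause
\begin{equation}\label{E-clause}
\bigvee_{l:\ \alpha_{l}\geq1}(z_{l\alpha_{l}}\geq a_{il})
\ \vee
\bigvee_{l:\ \beta_{l}\leq k}(z_{l\beta_{l}}\leq b_{il}).
\end{equation}
A face is \emph{variable} if its literal contains a variable. A gap with three variable faces is \emph{ternary}.

\begin{lemma}\label{L-gaps}
Facilities that satisfy \eqref{E-order} pierce all boxes if and only if they satisfy all clauses \eqref{E-clause}.
\end{lemma}
\begin{proof}
Given a gap, every facility has, in some coordinate $l$, a rank at most $\alpha_{l}$ or at least $\beta_{l}$. If \eqref{E-clause} fails, every facility therefore misses $Q_{i}$.

Conversely, let $\alpha_{l}$ count the facilities with $l$th coordinate less than $a_{il}$, and let $k+1-\beta_{l}$ count those with $l$th coordinate greater than $b_{il}$. The \emph{rank box} $\prod_{l}(\alpha_{l},\beta_{l})$ contains the rank vectors of exactly those facilities that lie in $Q_{i}$. If there are none, it extends to a gap whose clause for $Q_{i}$ fails.
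\end{proof}

To a lower (upper) face in coordinate $l$ there corresponds the lower (upper) side of that coordinate. If the face is variable, the owner of this side lies outside the closure of the gap, and so is not a supporter. For a proper ranking, the number $s$ of variable faces of a gap thus satisfies
\begin{equation}\label{E-count}
s\leq(k-s)(n-1).
\end{equation}
It follows that $s\leq2$ if $k\leq3$. It also follows that $s\leq3$ if $k=4$, if $(k,n)=(5,3)$, or if $n=2$ and $k\leq7$.

\subsection{Ties and Pivots}

A \emph{template} is a disjunction of expressions $z\geq a_{l}$ and $z\leq b_{l}$, where $z$ is a variable or a constant of coordinate $l$. It yields $m$ clauses when $a_{l},b_{l}$ are replaced by $a_{il},b_{il}$. Each gap gives a template.

Suppose that a template contains $z\leq b_{l}$ with a variable $z$, and at most one other expression with a variable, say $z'$. Its clauses are then equivalent to $z\leq f(z')$. Here $f(z')$ is the least $b_{il}$ over those $i$ for which all other literals fail, or $M$ if there is no such $i$. The function $f$ is monotone, and it is constant if $z'$ is absent. An expression $z\geq a_{l}$ gives a function in the same way. Let $\mathcal{F}$ consist of all these functions, the identity, and the constants $g_{l},h_{l}$. It has $O(1)$ members, and each is tabulated in $O(m)$ time.

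In a given placement, $z$ is \emph{tied} to $z'$ if $z=f(z')$ for some $f\in\mathcal{F}$. If $f$ is constant, then $z$ is tied to every variable. The definition of $f$ gives the following rule.
\begin{itemize}
\item[$(\ast)$] Suppose that all clauses of such a template hold, and that in one of them the literal of $z$ holds with equality while the other literals fail. Then $z$ is tied to $z'$.
\end{itemize}

We say that $z$ \emph{follows} $t$ if a sequence of ties leads from $z$ to $t$. Then $z=f(t)$, where $f$ is a composition of at most $kn$ members of $\mathcal{F}$. A variable $t$ is a \emph{pivot} if, for every ternary gap, either one of its variables follows $t$, or all three follow one common variable.

We have two ways to produce ties. Each has a mirror image, which we also use.

Call a variable $z=x_{jl}$ \emph{blocked from above} if $z=h_{l}$, or if $z=b_{il}$ for a box $Q_{i}$ that contains facility $j$ and no other. A variable that is not blocked can be increased by one, and all boxes remain pierced.

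\begin{lemma}\label{L-blocked}
Suppose that $z=x_{jl}$ is blocked from above in a placement, and $z\ne h_{l}$. Then there is a gap whose upper face in coordinate $l$ is supported by $j$, with the following property. If the gap has exactly one other variable, then $z$ is tied to it. If it has none, then $z$ is tied to every variable.
\end{lemma}
\begin{proof}
The rank box of $Q_{i}$ contains the rank vector of $j$ only. Lower $\beta_{l}$ to the rank of $j$, and extend the result to a gap. The face through $j$ cannot move. The other faces move only outward, so their literals fail for $Q_{i}$. Now apply $(\ast)$.
\end{proof}

For a variable $z_{lr}$, let $\theta$ be the minimum of $h_{l}$ and of the numbers $b_{il}$ over the boxes missed by all facilities of rank less than $r$ in coordinate $l$. In any placement $z_{lr}\leq\theta$. Call $z_{lr}$ \emph{tight} for the lower side if $z_{lr}=\theta$. If it is not tight, we can \emph{advance} it, that is, add one to it and to all variables of higher rank in this coordinate that have the same value. The result is a placement with the same ranking.

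\begin{lemma}\label{L-tight}
Suppose that $z_{lr}$ is tight for the lower side in a proper placement. Assume that either $r=2$, or $n=2$ and every facility of rank less than $r$ in coordinate $l$ owns a side. Then $z_{lr}$ is tied to a variable of a facility of rank less than $r$ in coordinate $l$.
\end{lemma}
\begin{proof}
The case $\theta=h_{l}$ is trivial. Let $\theta=b_{il}$, where the first $r-1$ facilities miss $Q_{i}$. We find expressions in the coordinates of these facilities that fail for $Q_{i}$, involve at most one variable, and have this property: any box for which they all fail is missed by the first $r-1$ facilities. Together with $z_{lr}\leq b_{l}$ they form a template to which $(\ast)$ applies.

For $r=2$ a single expression suffices. Let $n=2$ and, say, $l=1$. Among the first $r-1$ facilities, let $j$ be the last one with abscissa less than $a_{i1}$, if there is one. The expression $x_{j1}\geq a_{1}$ accounts for $j$ and all earlier facilities. Each remaining facility has its abscissa in $[a_{i1},b_{i1}]$, and so misses $Q_{i}$ by its ordinate. This ordinate is a constant, except for the facility of rank $1$, which remains only when $j$ does not exist.
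\end{proof}

\subsection{Four and Five Facilities}

\begin{lemma}\label{L-four}
Suppose that $k=4$ and $n\leq5$. If there is a proper placement, then there is one with a pivot.
\end{lemma}
\begin{proof}
The variable faces of a ternary gap are supported by three facilities. The fourth facility $e$ owns the three corresponding sides, and the supporter of each face is next to $e$ in that coordinate. We call this a gap of $e$.

For a chosen $e$, we can advance the variables next to $e$ at the sides it owns until all are tight. By Lemma~\ref{L-tight}, each of them is then tied to a variable of $e$.

If some $e$ owns four sides, it has a single variable $t$. Advance the variables next to $e$. Then the variables in the gaps of $e$ follow $t$, and all other ternary gaps contain $t$. Hence $t$ is a pivot.

Otherwise each facility has at most one gap. Every coordinate splits the facilities into a lower and an upper pair. If $e$ and $f$ both have gaps, then the pair $\{e,f\}$ occurs in one coordinate with $e$ as owner, and in another with $f$ as owner. Three facilities with gaps would require each of the three splits twice, and so six coordinates. Thus there are at most two ternary gaps.

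With fewer than two, a pivot is obvious. Let $e$ and $f$ have gaps, and advance the variables next to $e$. The gap of $f$ contains a variable $t$ of $e$, and $e$ has at most one other variable $t'$. In the gap of $e$, either some variable is tied to $t$, or all three are tied to $t'$. So $t$ is a pivot.
\end{proof}

\begin{lemma}\label{L-five}
Suppose that $k=5$ and $n=3$. If there is a proper placement, then there is one with a pivot.
\end{lemma}
\begin{proof}
There are six sides, so some facility $e$ owns two. By symmetry, let these be the lower sides of coordinates $1$ and $2$. Let $t$ be the only variable of $e$. Increase the variables of coordinates $1$ and $2$ until all are blocked from above. Then rank the facilities again, keeping the owners. By Lemma~\ref{L-blocked}, $z_{12}$ and $z_{22}$ are tied to $t$.

Take a ternary gap that contains none of $t,z_{12},z_{22}$. The two facilities that support none of its variable faces are $e$ and some $f$, and they own the three corresponding sides. At least one of these sides belongs to $e$, say that of coordinate $1$. At each such side of $e$ the face has rank $3$, and so $f$ has rank $2$. There are two possibilities. Either $f$ has rank $2$ in coordinates $1$ and $2$ and owns a side, or it has rank $2$ in coordinate $1$ and owns two sides. In both cases, every variable of $f$ is one of $z_{12},z_{22}$.

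The gap contains $z_{13}$, a variable of some facility $j$. If $z_{13}=h_{1}$, it follows $t$. Otherwise Lemma~\ref{L-blocked} gives a second gap whose supporters are among $j,e,f$. This gap is not ternary, because in every coordinate where $f$ has a variable, its rank lies between those of $e$ and $j$. Hence $z_{13}$ is tied to a variable of $e$ or $f$, and follows $t$.
\end{proof}

\subsection{Up to Seven Facilities on the Plane}

\begin{lemma}\label{L-plane}
Suppose that $n=2$ and $4\leq k\leq7$. If there is a proper placement, then there is one with a pivot.
\end{lemma}
\begin{proof}
The left, right, bottom and top sides have four different owners, which we keep throughout. We denote both the owners and their only variables by $L,R,B,T$. The other $k-4$ facilities are \emph{interior}. The words left, right, above and below refer to ranks.

\smallskip
\emph{Step 1: the ternary gaps.}
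If $T$ supports a variable face, this face is vertical and the gap has no top face. The other owners behave in the same way. Hence at most one variable face of a ternary gap is supported by an owner. If $T$ supports the left face, then the bottom and right faces are supported by interior facilities $P$ and $P'$, where $T,P,P'$ are ordered from left to right and $P$ is below $P'$.

By symmetry, a ternary gap that involves an owner comes from an interior facility $P=(u,v)$ to the left of an interior facility $P'=(u',v')$. Its variables form one of the following triples.
\begin{equation}\label{E-list}
\begin{array}{ll|ll}
\multicolumn{2}{c|}{P\text{ below }P'} & \multicolumn{2}{c}{P\text{ above }P'}\\
\hline
(u',v,T), & T\text{ left of }P & (u,v',T), & T\text{ right of }P'\\
(u',v,L), & L\text{ above }P' & (u,v',R), & R\text{ above }P\\
(u,v',B), & B\text{ right of }P' & (u',v,B), & B\text{ left of }P\\
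(u,v',R), & R\text{ below }P & (u',v,L), & L\text{ below }P'
\end{array}
\end{equation}
In addition, the gap must not contain a third interior facility.

There are no ternary gaps if $k\leq5$. For $k=7$, denote the interior abscissas and ordinates, in order of rank, by $u_{1},u_{2},u_{3}$ and $v_{1},v_{2},v_{3}$. For $k=6$, omit $u_{2}$ and $v_{2}$. Every ternary gap contains an interior abscissa and an interior ordinate. So $u_{1}$ is a pivot if $u_{1}=u_{3}$, and $v_{1}$ is a pivot if $v_{1}=v_{3}$. We may therefore assume that $u_{1}<u_{3}$ and $v_{1}<v_{3}$ in all placements with the given owners.

\smallskip
\emph{Step 2: the outer variables.}
The \emph{outer} variables of the left side are $u_{1}$ and those of $T,B$ that precede it. The other sides have outer variables in the same way. An advance from one side does not reach the outer variables of the opposite side. After finitely many advances, every outer variable is thus tight for its side. By Lemma~\ref{L-tight} and induction on the rank, it then follows the owner of that side. In particular, the members of the groups
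$$
G_{L}=\{L,u_{1}\},\quad G_{R}=\{R,u_{3}\},\quad G_{B}=\{B,v_{1}\},\quad G_{T}=\{T,v_{3}\}
$$
follow $L,R,B,T$, respectively.

At the same time we can \emph{lower} any chosen variables that are not outer. This means decreasing them, with the ranking unchanged, until each is blocked from below or equal to its predecessor. The combined process stops, since there are finitely many advances and finitely many decreases between two advances.

Two owners are \emph{joined} if they follow a common variable. This variable is a pivot if every ternary gap meets one of their two groups. The upper left corner is \emph{occupied} if $T$ is outer for the left side or $L$ is outer for the top side. In that case $L$ and $T$ are joined. The same terms apply to the other corners. For an owner $Z$, let $\pi_{Z}$ be the number of interior facilities that precede it in the coordinate of its variable.

Up to reflections, the interior facilities either form an increasing chain, or are the three points $(u_{1},v_{1})$, $(u_{2},v_{3})$, $(u_{3},v_{2})$.

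\smallskip
\emph{Step 3: an increasing chain.}
All ternary gaps come from the left half of \eqref{E-list}, with $P,P'$ consecutive in the chain. Each of them meets $G_{L}\cup G_{T}$, and each meets $G_{R}\cup G_{B}$. We are done if the upper left or the lower right corner is occupied. If neither is, there are no ternary gaps for $k=6$, and for $k=7$ the only possible ones are
\begin{gather*}
(u_{2},v_{1},L)\ \text{if }\pi_{L}=2,
\qquad
(u_{1},v_{2},B)\ \text{if }\pi_{B}=2,
\\
(u_{3},v_{2},T)\ \text{if }\pi_{T}=1,
\qquad
(u_{2},v_{3},R)\ \text{if }\pi_{R}=1.
\end{gather*}

We use induction on the number of these four equalities that hold. If none holds, there is nothing to prove. Otherwise, by the symmetries of the chain, assume $\pi_{L}=2$. The first two triples meet $G_{L}$, and the last two meet both $G_{T}$ and $G_{R}$. So it suffices to join $L$ with $T$ or $R$.

Lower $L$. Its predecessor is $v_{2}$ or $R$. If $L$ becomes equal to its predecessor $v_{2}$, exchange their ranks. This gives $\pi_{L}=1$, and induction applies. If $L=R$, we are done. Otherwise $L$ is blocked from below. No ternary gap has $L$ on its bottom face. By Lemma~\ref{L-blocked}, $L$ is tied to a variable of a facility above it, that is, to $u_{3}$, $v_{3}$, $T$ or $R$. Hence $L$ follows $T$ or $R$.

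\smallskip
\emph{Step 4: the points $(u_{1},v_{1})$, $(u_{2},v_{3})$, $(u_{3},v_{2})$.}
A gap supported by all three points contains $u_{3}$, $v_{3}$ and one of $u_{1},v_{1}$. Applying \eqref{E-list} to the three pairs, and discarding the boxes that contain the third point, we see that every ternary gap is in the list
\begin{itemize}
\item[(a)] $(u_{3},v_{3},u_{1})$; \ $(u_{3},v_{3},v_{1})$; \ $(u_{3},v_{3},B)$ if $\pi_{B}=1$; \ $(u_{3},v_{3},L)$ if $\pi_{L}=1$;
\item[(b)] $(u_{1},v_{3},B)$ if $\pi_{B}=2$; \ $(u_{3},v_{1},L)$ if $\pi_{L}=2$;
\item[(c)] $(u_{2},v_{1},T)$ if $\pi_{T}=0$; \ $(u_{2},v_{1},L)$ if $\pi_{L}=3$;
\item[(d)] $(u_{1},v_{2},B)$ if $\pi_{B}=3$; \ $(u_{1},v_{2},R)$ if $\pi_{R}=0$;
\item[(e)] $(u_{2},v_{2},T)$ if $\pi_{T}=3$; \ $(u_{2},v_{2},R)$ if $\pi_{R}=3$.
\end{itemize}
Types (c), (d) and (e) require the upper left, lower right and upper right corner, respectively, to be occupied.

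If the upper right corner is occupied, then $T$ and $R$ are joined. Every gap has a variable that follows one of them, since $L$ in (c) follows $T$ and $B$ in (d) follows $R$. So suppose that this corner is not occupied. All gaps of types (a)--(d) meet $G_{L}\cup G_{T}$, and all meet $G_{R}\cup G_{B}$. We are thus done if the upper left or the lower right corner is occupied.

Now only types (a) and (b) remain. If $\pi_{L}\ne2$, then $v_{3}$ is a pivot. If $\pi_{B}\ne2$, then $u_{3}$ is a pivot. Finally, let $\pi_{L}=\pi_{B}=2$, so that no corner is occupied. Each of the four possible gaps meets three of the four groups. It therefore suffices to join any two owners.

Lower $L$, $B$ and $v_{2}$. Suppose that one of them becomes equal to its predecessor, and that the predecessor is interior. Exchange the two ranks. For $L$ or $B$, this gives $\pi_{L}=1$ or $\pi_{B}=1$. For $v_{2}$, the exchange followed by a left-right reflection restores the interior pattern, with $\pi_{B}=1$ and no corner occupied. These cases have been settled.

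Otherwise each of the three variables is equal to $T$ or $R$, or is blocked from below. None of them lies on a left or bottom face of a ternary gap. By Lemma~\ref{L-blocked},
\begin{itemize}
\item $L$ is tied to one of $v_{3},T,R,u_{2}$;
\item $B$ is tied to one of $u_{3},T,R,v_{2}$;
\item $v_{2}$ is tied to one of $v_{3},T,R,L,u_{2}$.
\end{itemize}
Thus $L$ or $B$ follows $T$ or $R$, unless $L$ is tied to $u_{2}$ and $B$ is tied to $v_{2}$. In that case $B$ follows $T$, $R$ or $L$, or both $B$ and $L$ follow $u_{2}$. Two owners are joined in every case.
\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{T-pierce}
Suppose that $k$ and $n$ are fixed and satisfy
\begin{equation}\label{E-easy}
k\leq3,\quad\text{or}\quad n=1,\quad\text{or}\quad n(k-2)\leq11.
\end{equation}
Then the piercing problem for $m$ boxes in $\mathbb{R}^{n}$ is solved deterministically in $O(m\log m)$ time.
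\end{theorem}
\begin{proof}
We use induction on $k$. The case $k=1$ is immediate, and \eqref{E-easy} is preserved when $k$ decreases. First try each vertex of the bounding box as a facility, delete the boxes it pierces, and solve the rest with $k-1$ facilities. If all these attempts fail, every placement is proper. For $n=1$ there is then no placement.

Next, go through all proper rankings. By Lemma~\ref{L-gaps}, we have to solve the system \eqref{E-order}, \eqref{E-clause}, in which the constant literals are evaluated at once. By \eqref{E-count}, it is a $2$-system if $k\leq3$. In the other cases its clauses have at most three literals. Lemmas~\ref{L-four}--\ref{L-plane} cover these cases, so we may look only for placements with a pivot.

Choose a variable $t$. For every ternary gap, choose either one relation $z=f(t)$ for one of its variables, or three relations that express all its variables through a single variable $t'$. Each function is a composition of at most $kn$ members of $\mathcal{F}$, so there are $O(1)$ choices in total. Add the chosen relations as $2$-systems, and substitute them into the clauses of their gap. In the first case, each clause acquires a literal in $t$. In the second, it involves only $t'$ and reduces to at most two literals.

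Lemma~\ref{L-sweep} solves the resulting system in $O(m\log m)$ time. Every solution pierces all boxes, and a placement with a pivot satisfies the system for at least one choice.
\end{proof}

\section{Unconstrained and Constrained Location Problems}

We use the single facility solution from \cite{Krivulin12}: for $\bm{p},\bm{q}\in\mathbb{R}^{n}$,
\begin{equation}\label{E-single}
\min_{\bm{x}\in\mathbb{R}^{n}}(\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x})=\max_{1\leq l\leq n}(p_{l}-q_{l})/2.
\end{equation}

\begin{theorem}\label{T-location}
Suppose that $k$ and $n$ are fixed and satisfy \eqref{E-easy}. Let $S=\mathbb{R}^{n}$, or $S=\{\bm{x}\in\mathbb{R}^{n}\mid A\bm{x}\leq\bm{x}\}$ with $\mathop\mathrm{Tr}(A)\leq0$.

Then the minimum in problem \eqref{P-general}, and facilities that attain it, are found deterministically in $O(m\log^{2}m)$ time.
\end{theorem}
\begin{proof}
First let $S=\mathbb{R}^{n}$. A facility that serves a set $C$ of clients has the cost in \eqref{E-single} with $\bm{p}=\bigoplus_{i\in C}\bm{p}_{i}$ and $\bm{q}^{-}=\bigoplus_{i\in C}\bm{q}_{i}^{-}$. The minimum in \eqref{P-general} is therefore one of the numbers $(p_{il}-q_{i'l})/2$.

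For each $l$, the number of any given rank among these $m^{2}$ candidates is selected in $O(m\log m)$ time \cite{Johnson78}. A binary search thus needs $O(\log m)$ selections and $O(\log m)$ applications of Theorem~\ref{T-pierce} to the boxes \eqref{E-boxes}. A candidate that makes a box empty is rejected directly.

In the constrained case, solve the unconstrained problem with each $\bm{q}_{i}^{-}$ replaced by $\bm{q}_{i}^{-}A^{\ast}$. Every $\bm{x}\in S$ satisfies $A^{\ast}\bm{x}=\bm{x}$, so the costs on $S$ do not change. Hence the new minimum is at most the constrained one. Conversely, for any $\bm{y}\in\mathbb{R}^{n}$, the vector $\bm{x}=A^{\ast}\bm{y}$ belongs to $S$ and satisfies $\bm{x}\geq\bm{y}$. This gives
$$
\bm{x}^{-}\bm{p}_{i}\oplus\bm{q}_{i}^{-}\bm{x}
\leq
\bm{y}^{-}\bm{p}_{i}\oplus\bm{q}_{i}^{-}A^{\ast}\bm{y}.
$$
An optimal solution $\bm{y}_{1},\ldots,\bm{y}_{k}$ of the new problem therefore yields the optimal constrained solution $A^{\ast}\bm{y}_{1},\ldots,A^{\ast}\bm{y}_{k}$.
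\end{proof}

\begin{corollary}
For $n=2$ and fixed $k\geq7$, the piercing problem is solved in $O(m^{k-6}\log m)$ time. Problem \eqref{P-general}, with $S$ as in Theorem~\ref{T-location}, is solved in $O(m^{k-6}\log^{2}m)$ time.
\end{corollary}
\begin{proof}
The owner of the left side has at most $2m$ possible positions. Try each, delete the pierced boxes, and repeat until seven facilities remain. The passage to \eqref{P-general} is unchanged.
\end{proof}

\section{Lower Bounds}

A \emph{tetrahedron} in a $3$-uniform hypergraph is a set of four vertices all of whose triples are hyperedges. The case of the \emph{Hyperclique Hypothesis} that we use states that, for every $\delta>0$, a tetrahedron in a hypergraph with $N$ vertices cannot be detected in $O(N^{4-\delta})$ time \cite{Lincoln18}. The \emph{Sparse Triangle Hypothesis} states that a triangle in a graph with $E$ edges cannot be detected in $O(E^{4/3-\delta})$ time. For earlier uses of these hypotheses in problems on boxes, see \cite{Kunnemann22,Chan23}.

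\begin{theorem}\label{T-lower}
Let $c>1$, and let $k,n$ be fixed. Then the following statements hold for $S=\mathbb{R}^{n}$:
\begin{enumerate}
\item[(i)] if $k\geq4$ and $n\geq6$, or $k\geq5$ and $n\geq5$, or $k\geq6$ and $n\geq3$, then an $O(m^{c})$ algorithm for the plain $k$-center problem yields tetrahedron detection in $O(N^{3c})$ time;
\item[(ii)] if $k\geq9$ and $n=2$, the same holds for the problem with addends;
\item[(iii)] if $k=8$ and $n=2$, then an $O(m^{c})$ algorithm for piercing rectangles, or for problem \eqref{P-general}, yields triangle detection in $O(E^{c})$ time.
\end{enumerate}
In particular, $c\geq4/3$ under the Hyperclique Hypothesis in (i) and (ii), and under the Sparse Triangle Hypothesis in (iii).
\end{theorem}

An instance is extended to one more facility by adding a distant cube, and to one more dimension by giving all cubes the same new center coordinate. It is therefore enough to treat $(k,n)=(4,6),(5,5),(6,3),(9,2),(8,2)$.

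\subsection{Representing Clauses by Boxes}

Given a positive integer $H$, put $\varepsilon=1/(20(H+1))$ and $\eta=H\varepsilon$. Each construction has reference points $\bm{c}_{1},\ldots,\bm{c}_{k}\in\mathbb{Z}^{n}$. A \emph{contact} is a symbol $j_{l}^{+}$ or $j_{l}^{-}$, and these two are \emph{opposite}. The \emph{displacement} of $j_{l}^{\pm}$ is $\xi=\pm(x_{jl}-c_{jl})/\varepsilon$.

A \emph{probe} is a box, possibly unbounded, with two or three contacts of different facilities on different faces. For a contact $j_{l}^{+}$ (or $j_{l}^{-}$), the point $\bm{c}_{j}$ lies on the lower (upper) face in coordinate $l$, at distance at least $1/2$ from the other faces. To form a \emph{copy} of the probe, choose an integer $t$ with $|t|\leq H+1$ for each contact, and move its face to $c_{jl}\pm t\varepsilon$.

A \emph{frame} is a family of boxes that is pierced whenever $\rho(\bm{x}_{j},\bm{c}_{j})\leq\eta$ for all $j$, and such that any $k$ points piercing it can be numbered to satisfy two conditions:
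\begin{itemize}
\item[(F1)] no copy of a probe contains a facility that has no contact in that probe;
\item[(F2)] $\xi\leq H$ for every contact of a three-contact probe.
\end{itemize}
In the presence of a frame, a copy represents the clause $\bigvee(\xi\geq t)$, taken over its contacts. Indeed, every piercing set satisfies this clause. Conversely, facilities with all displacements in $[-H,H]$ that satisfy the clause pierce the copy.

The clauses stay true if all displacements are rounded toward zero and truncated to $[-H-1,H+1]$, and we assume this is done. For each two-contact probe we include the copies that represent
$$
(\xi\geq t+1)\vee(\xi'\geq-t),
\qquad t=-H-1,\ldots,H.
$$
Together they say that $\xi+\xi'\geq0$.

Two contacts $\kappa,\kappa'$ are \emph{linked} if they are opposite, or if there are two-contact probes $(\kappa_{1},\kappa_{1}')\cdots(\kappa_{s},\kappa_{s}')$ such that $\kappa_{1}$ is opposite to $\kappa$, each $\kappa_{r+1}$ is opposite to $\kappa_{r}'$, and $\kappa_{s}'$ is opposite to $\kappa'$. Summation along the link gives $\xi(\kappa)+\xi(\kappa')\leq0$.

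A \emph{tetrahedral configuration} consists of a frame, four three-contact probes, and six links that pair up their twelve contacts, with one link for every two of these probes. No coordinate of a facility may be used in two links, or at two places in one link.

\begin{lemma}\label{L-tetra}
Suppose that a tetrahedral configuration is given for every $H$. Then from a $3$-uniform hypergraph with $N$ vertices one can construct, in $O(N^{3}\log N)$ time, a frame and $O(N^{3})$ copies of probes that can be pierced by $k$ points if and only if there is a tetrahedron.
\end{lemma}
\begin{proof}
Assume that $N$ is odd, and number the vertices from $-(N-1)/2$ to $(N-1)/2$. With $H=(N^{2}-1)/2$, each integer in $[-H,H]$ has a unique representation $Na-b$ by vertices $a,b$.

Introduce integer unknowns $y_{\alpha\beta}\in[-H,H]$ for $4\geq\alpha>\beta\geq1$. For indices $\alpha>\beta>\gamma$, let $\sigma=1$ if $\alpha\beta\gamma$ is $321$ or $431$, and $\sigma=-1$ if it is $421$ or $432$. We require that, componentwise,
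\begin{equation}\label{E-code}
\sigma(y_{\alpha\beta},\ y_{\beta\gamma},\ -y_{\alpha\gamma})
\geq
\sigma(Na-b,\ Nb-c,\ c-Na)
\end{equation}
for some ordered hyperedge $(a,b,c)$. The right-hand sides are called \emph{codes}. Every unknown occurs in two of the four conditions, with opposite signs.

A tetrahedron $v_{1},\ldots,v_{4}$ gives the solution $y_{\alpha\beta}=Nv_{\alpha}-v_{\beta}$. For the converse, give a component with indices $\alpha\beta$ and value $Na-b$ the weight $N^{\alpha}a-N^{\beta}b$. The weight is an odd and strictly increasing function of the value. The three weights of each code sum to zero, and so do the twelve weights on the left-hand sides. Hence \eqref{E-code} holds with equality in all four cases. Any two unknowns that share an index then assign the same vertex to it, and the four vertices so obtained form a tetrahedron.

The integer points of $[-H,H]^{3}$ that dominate no code form a union of $O(N^{3})$ sets $\{\bm{\xi}\leq\bm{t}\}$. To see this, sweep the third coordinate upward and maintain the maximal points of the planar section. The arrival of a code creates at most two new maximal points. Record each maximal point with the last level at which it is present. With a search tree this takes $O(N^{3}\log N)$ time. Thus each condition \eqref{E-code} is equivalent to $O(N^{3})$ clauses $\bigvee_{s=1}^{3}(\xi_{s}\geq t_{s}+1)$.

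Represent the four conditions by copies of the four probes, so that the two occurrences of each unknown correspond to linked contacts. If \eqref{E-code} has a solution, give the contacts along each link the displacements $y,-y$ alternately, and leave the unused coordinates at their reference values. This pierces all boxes.

Conversely, in a piercing set the linked displacements satisfy $\xi+\xi'\leq0$ and $\xi,\xi'\leq H$. Then $y=\max(\xi,-H)$ lies in $[-H,H]$ and satisfies $y\geq\xi$ and $-y\geq\xi'$. Replacing $\xi,\xi'$ by $y,-y$ preserves the three-literal clauses, and so solves \eqref{E-code}.
\end{proof}

\subsection{Congruent Cubes in Dimensions Three, Five and Six}

In the next three configurations, a probe is defined by the inequalities $x_{l}\geq c_{jl}$ for its contacts $j_{l}^{+}$, and $x_{l}\leq c_{jl}$ for its contacts $j_{l}^{-}$. We list the reference points, then the four three-contact probes, and then the links that are not simply pairs of opposite contacts.

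For $(k,n)=(4,6)$ we take
\begin{gather*}
\bm{c}_{1}=(1,2,1,2,1,2),\quad \bm{c}_{2}=(2,1,4,3,3,4),\\
\bm{c}_{3}=(3,4,2,1,4,3),\quad \bm{c}_{4}=(4,3,3,4,2,1);\\
(2_{1}^{+},3_{3}^{+},4_{5}^{+}),\quad
(1_{2}^{+},4_{3}^{-},3_{6}^{-}),\quad
(4_{2}^{-},1_{4}^{+},2_{5}^{-}),\quad
(3_{1}^{-},2_{4}^{-},1_{6}^{+});\\
(2_{1}^{-},1_{2}^{-}),\quad(3_{3}^{-},1_{4}^{-}),\quad(4_{5}^{-},1_{6}^{-}),\quad
(3_{6}^{+},2_{5}^{+}),\quad(4_{3}^{+},2_{4}^{+}),\quad(4_{2}^{+},3_{1}^{+}).
\end{gather*}

For $(k,n)=(5,5)$ we take
\begin{gather*}
\bm{c}_{1}=(4,1,4,1,2),\quad \bm{c}_{2}=(5,3,1,3,3),\quad \bm{c}_{3}=(1,4,2,5,4),\\
\bm{c}_{4}=(2,5,3,2,1),\quad \bm{c}_{5}=(3,2,5,4,5);\\
(5_{1}^{-},3_{3}^{+},4_{4}^{+}),\quad
(5_{1}^{+},2_{2}^{-},1_{5}^{+}),\quad
(2_{2}^{+},4_{3}^{-},3_{5}^{-}),\quad
(4_{3}^{+},1_{1}^{-},5_{4}^{-});\\
(3_{3}^{-},2_{4}^{+})(2_{4}^{-},1_{1}^{+}),\quad
(4_{4}^{-},1_{3}^{-})(1_{3}^{+},5_{2}^{-})(5_{2}^{+},3_{5}^{+}),\quad
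(1_{5}^{-},4_{1}^{+})(4_{1}^{-},3_{2}^{+})(3_{2}^{-},5_{4}^{+}).
\end{gather*}

For $(k,n)=(6,3)$ we take
\begin{gather*}
\bm{c}_{1}=(3,6,4),\quad \bm{c}_{2}=(4,3,6),\quad \bm{c}_{3}=(6,4,3),\\
\bm{c}_{4}=(1,2,5),\quad \bm{c}_{5}=(5,1,2),\quad \bm{c}_{6}=(2,5,1);\\
(1_{1}^{+},2_{2}^{+},3_{3}^{+}),\quad
(2_{1}^{-},4_{2}^{+},1_{3}^{+}),\quad
(3_{2}^{-},5_{3}^{+},2_{1}^{+}),\quad
(1_{3}^{-},6_{1}^{+},3_{2}^{+});\\
(4_{2}^{-},5_{1}^{-})(5_{1}^{+},3_{3}^{-}),\quad
(5_{3}^{-},6_{2}^{-})(6_{2}^{+},1_{1}^{-}),\quad
(6_{1}^{-},4_{3}^{-})(4_{3}^{+},2_{2}^{-}).
\end{gather*}
In this last configuration, the first probe of each listed link has the additional inequality $x_{l}\leq11/2$ in its unused coordinate. The configuration is invariant under cyclic shifts of the coordinates.

\begin{proof}[Proof of Theorem~\ref{T-lower}(i)]
Let $O_{j}(r)$ be the orthant given by $x_{l}\leq c_{jl}+\eta$ when $c_{jl}\leq r$, and by $x_{l}\geq c_{jl}-\eta$ when $c_{jl}>r$. As a frame, take all $O_{j}(r)$ and $O_{j}(r')$, where $(r,r')=(2,2),(2,3),(3,5)$ for $k=4,5,6$, respectively.

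The $k$ orthants $O_{j}(r)$ are pairwise disjoint. So any piercing set can be numbered to have $\bm{x}_{j}\in O_{j}(r)$. We claim that also $\bm{x}_{j}\in O_{j}(r')$. This is trivial for $k=4$. For $k=5$, any two reference points have a coordinate in which one is at most $2$ and the other is at least $4$. Hence $O_{j}(3)$ meets no $O_{j'}(2)$ with $j'\ne j$.

For $k=6$, the orthant $O_{4}(5)$ meets $O_{j}(3)$ only for $j=4$, so it contains $\bm{x}_{4}$. The orthant $O_{2}(5)$ meets $O_{j}(3)$ only for $j=2,4$. It does not contain $\bm{x}_{4}$, whose third coordinate is at most $5+\eta$, so it contains $\bm{x}_{2}$. Cyclic shifts complete the proof of the claim.

We have shown that
$$
x_{jl}\leq c_{jl}+\eta\ \text{ if }c_{jl}\leq r',
\qquad
x_{jl}\geq c_{jl}-\eta\ \text{ if }c_{jl}>r.
$$
In the three-contact probes, all contacts $j_{l}^{+}$ have $c_{jl}\leq r'$ and all contacts $j_{l}^{-}$ have $c_{jl}>r$. This gives (F2). The lists also show that if $j$ has no contact in a probe, then $\bm{c}_{j}$ violates by at least $1/2$ either a lower bound of the probe in a coordinate with $c_{jl}\leq r'$, or an upper bound in a coordinate with $c_{jl}>r$. This gives (F1), and Lemma~\ref{L-tetra} applies.

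Every box we use has at most one bound in each coordinate, and that bound lies in $[0,k+1]$. The box therefore contains a cube of side $k+1$ that has the same intersection with $[0,k+1]^{n}$. Replace each box by this cube. The answer does not change, because the piercing set built from a tetrahedron lies in $[0,k+1]^{n}$. The centers of the cubes form the required instance of the plain problem.
\end{proof}

\subsection{Nine and Eight Facilities on the Plane}

In this subsection the frame consists of the disjoint squares $\bm{c}_{j}+[-\eta,\eta]^{2}$. All displacements then lie in $[-H,H]$. Every probe will be at distance at least $1/2$ from the reference points that have no contact in it, which gives (F1).

\begin{proof}[Proof of Theorem~\ref{T-lower}(ii)]
Take the nine reference points $(0,0)$, $(\pm3,\pm2)$, $(\pm2,\pm3)$. The square $[-4,0]\times[-2,2]$ is a probe with contacts at $(0,0)$, $(-3,2)$ and $(-3,-2)$. The square $[-4,-2]\times[2,4]$ is a probe with contacts at $(-3,2)$ and $(-2,3)$. Take both squares and their rotations about the origin by multiples of $90^{\circ}$.

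Two opposite large squares have opposite contacts at the origin. Two adjacent large squares are linked by the small square between them. The configuration is thus tetrahedral. Each copy of a probe is made a square by moving its sides without contacts by at most $3/20$, which does not affect the clause it represents. Lemma~\ref{L-tetra} now yields a family of squares, and so an instance of the problem with addends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-lower}(iii)]
Take the reference points $C_{i}=(2i-1,9-2i)$ and $D_{i}=(2i,10-2i)$ for $i=1,\ldots,4$. We write $\rightarrow,\leftarrow$ for the contacts with signs $+,-$ in the first coordinate, and $\uparrow,\downarrow$ for those in the second. Each probe is the smallest rectangle containing the reference points of its contacts, with the sides that have no contact moved outward by $1/2$.

For $i=1,2,3$, take the probes
$$
(C_{i}^{\uparrow},D_{i}^{\leftarrow}),\quad
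(D_{i}^{\rightarrow},C_{i+1}^{\leftarrow}),\quad
(C_{i+1}^{\rightarrow},D_{i+1}^{\downarrow}),\quad
(D_{i+1}^{\uparrow},C_{i}^{\downarrow}).
$$
They impose
$$
\xi(C_{i}^{\uparrow})\geq\xi(D_{i}^{\rightarrow})\geq\xi(C_{i+1}^{\rightarrow})\geq\xi(D_{i+1}^{\uparrow})\geq\xi(C_{i}^{\uparrow}),
$$
so these four displacements have a common value $s_{i}$. Different $i$ use different coordinates. The remaining probes are
\begin{gather*}
(C_{i+1}^{\rightarrow},D_{i+1}^{\downarrow},D_{i+2}^{\uparrow}),\quad
(C_{i+1}^{\rightarrow},D_{i+1}^{\downarrow},C_{i+2}^{\leftarrow}),\qquad i=1,2,\\
(C_{3}^{\uparrow},D_{3}^{\leftarrow},C_{2}^{\rightarrow}),\quad
(C_{3}^{\uparrow},D_{3}^{\leftarrow},D_{2}^{\downarrow}).
\end{gather*}
Their displacements are $(s_{i},-s_{i},\pm s_{i+1})$ for $i=1,2,3$, where $s_{4}=s_{1}$.

Given a simple graph, list its $2E$ directed arcs sorted by tail, with one arc repeated. Number them from $-H$ to $H$, where $H=E$. The arcs that leave the head of arc $t$ occupy a nonempty interval $[\lambda(t),\mu(t)]$. For every $i$ and $t$, include the copies that represent
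\begin{gather*}
(s_{i}\geq t+1)\vee(-s_{i}\geq1-t)\vee(s_{i+1}\geq\lambda(t)),\\
(s_{i}\geq t+1)\vee(-s_{i}\geq1-t)\vee(-s_{i+1}\geq-\mu(t)).
\end{gather*}
These clauses say that arc $s_{i+1}$ starts where arc $s_{i}$ ends. Hence the $O(E)$ rectangles can be pierced by eight points if and only if the graph has a closed walk of length three, that is, a triangle.
\end{proof}

\subsection{Remaining Cases}

For the general problem \eqref{P-general}, Theorems~\ref{T-location} and \ref{T-lower} cover every pair except $(k,n)=(5,4)$. For that pair we have neither a near-linear algorithm nor a conditional lower bound. On the plane, the lower bounds do not apply to the plain $k$-center problem, or to the problem with addends when $k=8$. These special cases may remain solvable in near-linear time somewhat beyond seven facilities.

\end{document}
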